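\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\FPN}{\mathrm{FP}_1^{\mathrm{NEXP}}}
\newcommand{\FPS}{\mathrm{FPSPACE}_1}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{An Unconditional Complexity Blowup for the Wideband Capacity of Peak-Limited Colored Noise Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

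\begin{abstract}
Under an average power constraint, an easily computed noise power spectral density (p.s.d.) is known to produce a capacity that is hard to compute, provided that $\mathrm{FP}_1\neq\#\mathrm{P}_1$. This paper shows that under a peak power constraint such a complexity blowup occurs without any unproved assumption. We consider additive colored Gaussian noise (ACGN) channels whose noise p.s.d.\ is strictly positive, periodic in frequency, and polynomial time computable. We construct one that is infinitely differentiable and arbitrarily close to white, and whose peak-limited infinite-bandwidth capacity is computable but requires $2^{\Omega(M/\log M)}$ steps for $M$ bits, even on a nondeterministic machine. This capacity is complete for $\FPN$, which is the exact worst-case class. For the band-limited channel with peak-limited Nyquist samples, the same lower bound holds for the minimum energy per bit and for the capacity as a function of the power. The capacity at one fixed finite bandwidth and one fixed power is not covered. For real-analytic p.s.d.s, the exact worst-case class at infinite bandwidth is $\FPS$, and there is an analytic example with no computable capacity-achieving p.s.d. Finally, approximating the peak-limited infinite-bandwidth capacity of a multipath channel is $\NEXP$-complete when the gains, delays, and tolerance are given in binary.
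\end{abstract}

\section{Introduction}

Shannon considered two power constraints for the Gaussian channel, one on the average power and one on the peak power \cite{shannon48}. Under the first, the capacity of the additive colored Gaussian noise (ACGN) channel is obtained by water pouring over the noise power spectral density (p.s.d.) \cite{shannon49,gallager}. The second is imposed by every amplifier and every finite constellation. No counterpart of water pouring is known for it, and peak-limited channels with memory have mostly been studied through bounds and limiting regimes \cite{owz,soriaga}.

A capacity can serve as a design benchmark only if it can be evaluated. Boche, Grigorescu, Schaefer, and Poor examined this task for the average power constraint, using Turing machines (TMs) as the model of digital hardware. In \cite{bgsp1} they found computable noise p.s.d.s with non-computable capacities. In \cite{bgsp2} they turned to strictly positive p.s.d.s that are computable in polynomial time, and asked how many steps are needed for $M$ bits of the capacity. For sufficiently large power they placed this problem in the counting class $\#\mathrm{P}_1$. They also showed that, if $\mathrm{FP}_1\neq\#\mathrm{P}_1$, some infinitely differentiable p.s.d.\ has a capacity that is not polynomial time computable. A simple channel with a complex capacity is called a \emph{complexity blowup}.

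This blowup has three limitations. It rests on an unproved separation of complexity classes. It comes from integration, and therefore disappears for analytic p.s.d.s. It also concerns p.s.d.s that are described by programs, and not by a finite list of physical parameters. Our objective is to show that all three limitations vanish for the peak power constraint in the wideband regime.

Several related results are known. The minimum mean square error of causal prediction shows the same conditional blowup as water pouring \cite{bpp}. No algorithm approximates the capacities of all finite-state channels \cite{elkouss}, and approximating the feedback capacity of Markov channels is PSPACE-hard \cite{agarwal}. These two results use freely designed state transitions, which a linear Gaussian channel does not offer. Capacity-achieving distributions of discrete memoryless channels cannot be computed uniformly in the channel \cite{bsp}. The closest information-theoretic work is that of Soriaga, Pfister, and Siegel \cite{soriaga}. They expressed the minimum energy per bit of a binary-input channel with finite intersymbol interference through the largest output power of a cycle in its trellis. This quantity is the ground state energy density of an Ising chain. Aharonov and Irani \cite{aharonov} and Watson and Cubitt \cite{watson} showed that the ground state energy density of one fixed two-dimensional lattice model can store the answers to $\NEXP$ problems in its digits; see also \cite{duennweber}. We follow their idea of using one length scale for each block of digits. Their models have many states per site and freely chosen local interactions. A Gaussian channel provides only one dimension, two extreme amplitudes, and a shift-invariant quadratic form.

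Our findings concern noise p.s.d.s that are strictly positive, periodic in frequency, and polynomial time computable. Let $C_\infty$ denote the peak-limited capacity at infinite bandwidth and a fixed rational power.
\begin{itemize}
\item The number $C_\infty$ always lies in $\FPN$. For one infinitely differentiable p.s.d.\ it is complete for this class, and every algorithm needs $2^{\Omega(M/\log M)}$ steps for $M$ bits (Theorems \ref{thm:upper} and \ref{thm:main}). This bound is unconditional.
\item For the same p.s.d.\ and a fixed finite bandwidth, with the peak constraint imposed on the Nyquist samples, the lower bound holds for the minimum energy per bit and for the capacity as a function of the power (Corollary \ref{cor:band}). We prove no lower bound when a finite bandwidth and the power are both fixed.
\item For real-analytic p.s.d.s, $C_\infty$ lies in $\FPS$ and can be complete for it (Theorems \ref{thm:upper} and \ref{thm:analytic}). For another analytic p.s.d., $C_\infty$ is easy to compute but no capacity-achieving p.s.d.\ is computable (Theorem \ref{thm:psd}).
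\item For multipath channels given by a finite list of gains and delays, approximating $C_\infty$ is $\NEXP$-complete when all data are written in binary (Theorem \ref{thm:multipath}).
\end{itemize}
The main new tool is an exact identity, Theorem \ref{thm:embed}. It gives a quadratic form whose maximizing binary sequences carry out a prescribed computation in the positions of their sign changes. These sequences leave one bit per frame entirely free, so the construction can be applied again to the free bits, and repeated indefinitely without error.

The paper proceeds as follows. Section \ref{sec:channel} describes the peak-limited channel and its capacity. Section \ref{sec:problem} states the questions. Section \ref{sec:framework} contains the complexity framework and the tools for encoding computations. Section \ref{sec:blowup} proves the main results, and Section \ref{sec:discussion} discusses them. The tools are proved in the appendix.

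\section{Peak-Limited Gaussian Channels}
\label{sec:channel}

The channel is
\begin{equation*}
y(t)=x(t)+z(t),
\end{equation*}
where $z$ is stationary zero-mean Gaussian noise with two-sided p.s.d.\ $N$. We call $N$ \emph{admissible} if it is even, continuous, strictly positive, and of period $1$. We write $G=1/N$. Periodic spectra describe echoes with integer delays: the multipath channel
\begin{equation}\label{eq:multipath}
y(t)=\sum_i\gamma_i\,x(t-\tau_i)+z_0(t),
\end{equation}
with white noise $z_0$ of p.s.d.\ $1$, corresponds to $G(f)=|\sum_i\gamma_ie^{-2\pi\mathrm{i}\tau_if}|^2$. This section applies also when such a $G$ has zeros.

Codewords have integer duration $T$, the receiver observes the whole output, and $P>0$ is the peak power. We use two versions of the channel.
\begin{itemize}
\item \emph{Bandwidth $B$}, where $q=2B\in\N$. The inputs are $x(t)=\sum_{l=0}^{qT-1}x_l\operatorname{sinc}(qt-l)$ with $|x_l|\leq\sqrt P$. For $B=1/2$ the band is one period, so periodicity is no restriction.
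\item \emph{Bandwidth $B=\infty$.} The inputs are the measurable waveforms on $[0,T]$ with $|x(t)|\leq\sqrt P$.
\end{itemize}
The capacity $C_B(N,P)$ is the supremum of the rates, in nats per unit time, that are achievable with vanishing error probability.

For $u\in\R^T$ put
\begin{equation*}
Q_G(u)=\int_0^1G(f)\Big|\sum_{l}u_le^{-2\pi\mathrm{i}lf}\Big|^2df .
\end{equation*}
After whitening, both versions become white Gaussian channels with unit noise variance per dimension. An input with Fourier transform $X$ then has energy
\begin{equation}\label{eq:energy}
\sE_G(x)=\int_{-B}^{B}G|X|^2\,df=
\begin{cases}
\dfrac1q\displaystyle\sum_{r=0}^{q-1}Q_G\big((x_{r+ql})_{0\leq l<T}\big), & B<\infty,\\[3mm]
\displaystyle\int_0^1Q_G\big((x(t+l))_{0\leq l<T}\big)\,dt, & B=\infty.
\end{cases}
\end{equation}
The second equality is Parseval's identity if $G(f)=\cos 2\pi kf$, and follows in general by uniform approximation.

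Let $G$ be any real, even, continuous function of period $1$, with Fourier coefficients $J_k$. We define
\begin{equation*}
Q_T(G)=\max_{u\in\{\pm1\}^T}Q_G(u),\qquad \Gamma(G)=\sup_{T\geq1}\frac{Q_T(G)}{T},\qquad \lambda(G)=\sum_{k\in\Z}|kJ_k| .
\end{equation*}

\begin{lem}\label{lem:gamma}
We have $Q_T(G)/T\to\Gamma(G)$. Moreover,
\begin{equation*}
0\leq\Gamma(G)-\frac{Q_T(G)}T\leq\frac{\lambda(G)}T
\qquad\text{and}\qquad
|\Gamma(G)-\Gamma(G')|\leq\|G-G'\|_\infty .
\end{equation*}
\end{lem}

\begin{proof}
Concatenating two blocks adds a cross term to $Q_G$. Its absolute value is at most $\lambda(G)$, and it changes sign when one block is negated. Hence $Q_T+Q_{T'}\leq Q_{T+T'}\leq Q_T+Q_{T'}+\lambda(G)$. Fekete's lemma gives the limit and the first estimate. The second follows from $|Q_G(u)-Q_{G'}(u)|\leq T\|G-G'\|_\infty$.
\end{proof}

The next theorem is a quantitative form of the principle in \cite{soriaga}. We include a proof because we need infinite memory and an explicit error term.

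\begin{thm}\label{thm:capacity}
For every finite $B$ with $2B\in\N$ and every $T\geq1$,
\begin{equation}\label{eq:sandwich}
\frac P2\Big(\frac{Q_T(G)}{T}-\frac{P}{2B}\,T\|G\|_\infty^2\Big)\leq C_B(N,P)\leq C_\infty(N,P)=\frac P2\,\Gamma(G).
\end{equation}
The lower bound is achieved with samples $\pm\sqrt P$.
\end{thm}

\begin{proof}
Since $G\geq0$, the form $Q_G$ is convex, and its maximum over a cube is attained at a vertex. By \eqref{eq:energy}, every codeword of duration $T$ satisfies
\begin{equation}\label{eq:converse}
\sE_G(x)\leq PT\,\Gamma(G).
\end{equation}
The mutual information is at most half the mean energy, so Fano's inequality gives $C_\infty\leq P\Gamma(G)/2$. Replacing the sinc pulses by rectangular pulses of width $1/q$ preserves \eqref{eq:energy}. It therefore preserves all inner products between codewords and the error probability of optimal decoding. Thus $C_B\leq C_\infty$.

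By \eqref{eq:energy}, the $q$ residue classes of samples form independent channels. On each of them we send $n$ consecutive copies of $\sqrt P\,u$, where $u$ attains $Q_T=Q_T(G)$, multiplied by independent uniform signs $\sigma_1,\dots,\sigma_n$. Put $a^2=P/q$. The matched filter outputs are $\zeta=aE\sigma+\xi$, where $\xi\sim\mathcal N(0,E)$ and $E$ is the Gram matrix of the $n$ shifted copies of $u$ with respect to $Q_G$. This matrix has diagonal entries $Q_T$ and norm at most $T\|G\|_\infty$. Hence
\begin{equation*}
\mathbb E[\sigma\cdot\zeta]=naQ_T,\qquad \mathbb E|\zeta|^2\leq n\big(Q_T+a^2T^2\|G\|_\infty^2\big).
\end{equation*}
Both random variables have variance $O(n)$, being quadratic forms of bounded norm in independent signs and Gaussians. For an independent codeword $\sigma'$ and $\theta>0$, Hoeffding's inequality gives $\Pr\{\sigma'\cdot\zeta\geq\theta\mid\zeta\}\leq e^{-\theta^2/(2|\zeta|^2)}$. Random coding with a threshold $\theta$ slightly below $naQ_T$ therefore achieves every rate per block below
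\begin{equation*}
\frac{a^2Q_T^2}{2(Q_T+a^2T^2\|G\|_\infty^2)}\geq\frac{a^2}{2}\big(Q_T-a^2T^2\|G\|_\infty^2\big).
\end{equation*}
Multiplying by $q/T$ gives the first inequality. Letting $B\to\infty$ and then $T\to\infty$ gives the equality.
\end{proof}

It follows that the minimum energy per bit of the band-limited channel, its \emph{Shannon limit}, is
\begin{equation}\label{eq:limit}
E_{\min}(N)=\inf_{P>0}\frac{P\ln2}{C_B(N,P)}=\frac{2\ln 2}{\Gamma(G)}
\end{equation}
for every $B$. Both \eqref{eq:sandwich} and \eqref{eq:limit} remain true if the samples are restricted to any constellation in $[-\sqrt P,\sqrt P]$ that contains $\pm\sqrt P$. So do all our results.

\section{Problem Formulation}
\label{sec:problem}

Let $N$ be admissible and polynomial time computable, and let $P$ be rational. Lemma \ref{lem:gamma} and Theorem \ref{thm:capacity} suggest approximating the capacity by searching through all binary blocks of a suitable length. For an error of $2^{-M}$ this takes doubly exponential time. A formula in the spirit of water pouring would make the search unnecessary, which leads to the first question.

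\emph{Question 1}: What is the complexity of computing $C_\infty(N,P)$, the Shannon limit, and the function $P\mapsto C_B(N,P)$? Can a complexity blowup be proved without assumptions?

Infinitely differentiable functions form a much larger class than the models used in practice.

\emph{Question 2}: Does the difficulty persist for analytic p.s.d.s, and for channels given by finitely many rational parameters?

Water pouring also tells the transmitter which spectrum to use. For $B=\infty$, define the folded p.s.d.\ of a code of duration $T$ as the average over its codewords of $(PT)^{-1}\sum_{l\in\Z}|X(f+l)|^2$. It is the density of a measure on $\R/\Z$ of mass at most $1$. A \emph{capacity-achieving p.s.d.}\ is any weak limit point $\Sigma$ of these measures along a sequence of codes with $T\to\infty$, vanishing error probability, and rates tending to $C_\infty(N,P)$. Such limit points exist by compactness. Let $G'$ be the reciprocal of any admissible p.s.d. By \eqref{eq:converse} and Fano's inequality,
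\begin{equation}\label{eq:support}
\int G'\,d\Sigma\leq\Gamma(G'),\qquad\text{with equality for }G'=1/N .
\end{equation}
We call $\Sigma$ computable if its autocorrelations $\int\cos(2\pi kf)\,d\Sigma$, $k\geq0$, can be approximated to any given precision by one TM.

\emph{Question 3}: Does a computable capacity-achieving p.s.d.\ always exist?

\section{Computability and Complexity Framework}
\label{sec:framework}

\subsection{Real Numbers and Real Functions}

We use the model of \cite{ko}, as does \cite{bgsp2}. A \emph{name} of $\gamma\in\R$ is a function $\varphi$ from unary strings to dyadic rationals with $|\varphi(0^M)-\gamma|\leq2^{-M}$ for all $M$. A TM computes $\gamma$ if it computes a name of $\gamma$. A nondeterministic TM computes $\gamma$ if it has an accepting run on each input $0^M$, and every such run outputs a dyadic rational within $2^{-M}$ of $\gamma$.

A function $N$ on $[0,1]$ is \emph{polynomial time computable} if an oracle TM, given any name of $f$, outputs $N(f)$ within $2^{-M}$ in $\poly(M)$ steps. Such a function varies by at most $2^{-M}$ on intervals of length $2^{-\poly(M)}$. If it is strictly positive, then $1/N$ is polynomial time computable as well.

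\subsection{Complexity Classes}

The class $\NEXP$ consists of the languages accepted by nondeterministic TMs in time $2^{\poly(s)}$ on inputs of length $s$. We fix an $\NEXP$-complete language $\sO$ that is accepted in nondeterministic time $2^{O(s)}$. One exists by padding.

\begin{defn}
A function $\varphi\colon\{0\}^*\to\{0,1\}^*$ with polynomially bounded output length is in $\FPS$ if it is computable in polynomial space. It is in $\FPN$ if it is computable in polynomial time with an oracle from $\NEXP$, or equivalently with the oracle $\sO$.
\end{defn}

We have $\mathrm{FP}_1\subseteq\#\mathrm{P}_1\subseteq\FPS\subseteq\FPN$, where the first two classes are the unary versions of polynomial time and of $\#\mathrm P$.

\begin{defn}
A real number is \emph{in} a class if one of its names is. It is \emph{hard} for the class if every function in the class is computed by a polynomial time TM that may use any name of the number as its oracle. It is \emph{complete} if both conditions hold.
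\end{defn}

\subsection{Computation with Quadratic Forms}

This subsection states the tools on which our lower bounds rely.

\begin{defn}
A \emph{coupling} is a real sequence $K=(K_k)_{k\geq1}$ with $\|K\|=\sum_kk|K_k|<\infty$. The indices $k$ are called lags. For a periodic $x\in\{\pm1\}^\Z$, let $d_x(k)$ be the frequency of the positions $t$ with $x_t\neq x_{t+k}$. We put
\begin{equation*}
\langle K,x\rangle=\sum_kK_kd_x(k),\qquad g(K)=\sup_{x\text{ periodic}}\langle K,x\rangle,\qquad \widehat K(f)=\sum_kK_k\sin^2(\pi kf).
\end{equation*}
\end{defn}

The function $g$ is positively homogeneous and satisfies $0\leq g(K)\leq\|K\|$ and $|g(K)-g(K')|\leq\|K-K'\|$. For a finite word $u\in\{\pm1\}^T$, let $K[u]$ be the sum of $K_{i'-i}$ over all $i<i'$ with $u_i\neq u_{i'}$.

\begin{lem}\label{lem:g}
We have $K[u]\leq Tg(K)+\|K\|$ and $\Gamma(1+\widehat K)=1+g(K)$.
\end{lem}

\begin{proof}
Let $x$ be the periodic repetition of $u$. At most $k$ pairs of lag $k$ start in a given period and end beyond it. Hence $|K[u]-T\langle K,x\rangle|\leq\|K\|$, which gives the first claim. Integration gives $Q_{1+\widehat K}(u)=T+K[u]+\frac12\sum_kK_k\min(k,T)$. Thus $Q_{1+\widehat K}(u)/T$ is within $2\|K\|/T$ of $1+\langle K,x\rangle$. Every periodic sequence has arbitrarily long periods, so the second claim follows.
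\end{proof}

It is easier to describe a computation in a model with many letters.

\begin{defn}
A \emph{reward system} $S$ consists of
\begin{itemize}
\item a finite alphabet $A$, partitioned into nonempty classes $A_0,\dots,A_{m-1}$, with $m\geq4$ even and $A_0=\{+,-\}$;
\item a range $\varrho\geq1$ and a finite list of rewards $w(a,b,j)\geq0$, where $a\neq b$ lie outside $A_0$ and $1\leq j\leq\varrho$, all unlisted rewards being zero;
\item an integer $\omega\geq1+\sum j\,w(a,b,j)$.
\end{itemize}
Class indices are taken modulo $m$. A \emph{path} is a sequence $p$ of letters in which a letter of $A_c$ is always followed by one of $A_{c+1}$. A \emph{frame} is a block of $m$ consecutive letters that starts in $A_0$. Each pair of positions $i<i'$ earns $w(p_i,p_{i'},i'-i)$, and $w[p]$ denotes the total for a finite path. The \emph{value} $\val(S)$ is the supremum of the mean reward per frame over all periodic two-sided paths.
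\end{defn}

The letters of $A_0$ earn nothing, and $0\leq\val(S)\leq\omega-1$. The following theorem realizes any reward system by a coupling, while keeping the letters of $A_0$ available for a second coupling $K'$.

\begin{thm}\label{thm:embed}
Let $S$ be a reward system and $L=168\,m|A|^7$. There are a coupling $K^S$ and a linear map $\Phi^S$ on couplings such that, whenever $\|K'\|\leq1$,
\begin{equation}\label{eq:embed}
g(K^S+\Phi^SK')=\frac{\val(S)+g(K')}{L}\qquad\text{and}\qquad\|K^S+\Phi^SK'\|\leq\omega L^4 .
\end{equation}
They have the following further properties.
\begin{enumerate}
\item The lags of $K^S$ are at most $\varrho L$. For fixed $\omega$, the coupling $K^S$ is an affine function of the rewards with rational coefficients. This function can be written down in time polynomial in $|A|$, the number of listed rewards, $\log\varrho$, and $\log\omega$.
\item The map $\Phi^S$ does not depend on the rewards and has norm at most $4L$. It sends a single entry at lag $k$ to at most six entries at lags at most $2kL$, which are computable in polynomial time.
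\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:embed}. Because \eqref{eq:embed} is exact, it can be iterated. Let $S_1,S_2,\dots$ be reward systems with parameters $L_n,\omega_n,\varrho_n$, and let $\kappa_n\geq1$ be integers. Define
\begin{equation}\label{eq:tower}
\eta_n=\frac{2^{-\kappa_n}}{\omega_nL_n^4},\qquad
\mu_n=\prod_{i\leq n}\frac{\eta_i}{L_i},\qquad
\Delta_n=(\eta_1\Phi^{S_1})\cdots(\eta_{n-1}\Phi^{S_{n-1}})\,\eta_nK^{S_n}.
\end{equation}

\begin{lem}\label{lem:tower}
We have $\|\Delta_n\|\leq2^{1-n-\kappa_n}$. The lags of $\Delta_n$ are at most $d_n=\varrho_n\prod_{i\leq n}2L_i$, and $\Delta_n$ has at most $6^{n-1}$ times as many nonzero entries as $K^{S_n}$. The coupling $K=\sum_n\Delta_n$ satisfies $\|K\|\leq1$ and
\begin{equation}\label{eq:digits}
g(K)=\sum_{n\geq1}\mu_n\val(S_n).
\end{equation}
If all values are integers, then $\val(S_1),\dots,\val(S_n)$ can be recovered by successive rounding from any number within $\mu_n/8$ of $g(K)$.
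\end{lem}

\begin{proof}
Each $\eta_i\Phi^{S_i}$ has norm at most $1/2$, and $\|\eta_nK^{S_n}\|\leq2^{-\kappa_n}$. With Theorem \ref{thm:embed}, this gives the claims on $\Delta_n$ and $\|K\|$.

Fix $n$. Put $Z_{n+1}=0$ and $Z_i=\eta_i(K^{S_i}+\Phi^{S_i}Z_{i+1})$ for $i\leq n$. Downward induction with \eqref{eq:embed} gives $\|Z_i\|\leq1$ and $g(Z_i)=\eta_i(\val(S_i)+g(Z_{i+1}))/L_i$. Since $Z_1=\Delta_1+\dots+\Delta_n$ and $g$ is continuous, \eqref{eq:digits} follows.

We have $\mu_{i+1}\val(S_{i+1})\leq\mu_iL_{i+1}^{-5}$ and $\mu_{i+1}\leq\mu_i/2$. The terms of \eqref{eq:digits} after the $i$th therefore sum to at most $\mu_i/8$. If $|\gamma-g(K)|\leq\mu_n/8$ and $i\leq n$, then $(\gamma-\sum_{l<i}\mu_l\val(S_l))/\mu_i$ is within $1/4$ of $\val(S_i)$.
\end{proof}

The last tool turns a machine into a reward system. It is a variant of the tableau constructions for periodically specified problems \cite{orlin,marathe}, arranged to give an exact optimal value. It is proved in Appendix \ref{app:machine}.

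\begin{lem}\label{lem:machine}
Fix a TM whose input is a word $y$ of length $s$ and an integer $v$ of $b\leq2s$ bits. Let $\sV$ be the set of those $v$ for which $(y,v)$ is accepted, and suppose that $\sV\neq\emptyset$. Assume that the TM is either
\begin{enumerate}
\item[(a)] nondeterministic with running time $2^{O(s)}$, or
\item[(b)] deterministic with space $\poly(s)$.
\end{enumerate}
From $y$ and $b$ one can compute in time $\poly(s)$ an integer $v_0$ and a reward system $S$ with integer rewards such that
\begin{equation*}
\val(S)=v_0+\max\sV .
\end{equation*}
In case (a), $\omega$ and $\varrho$ are $2^{O(s)}$. In case (b), $\varrho$ is $\poly(s)$.
\end{lem}

\section{Complexity Blowup of the Peak-Limited Capacity Computation}
\label{sec:blowup}

We start with the upper bounds for Questions 1 and 2.

\begin{thm}\label{thm:upper}
Let $N$ be admissible and polynomial time computable, and let $P>0$ be rational. Then $C_\infty(N,P)$ is in $\FPN$. If $N$ is also real-analytic on $\R$, then $C_\infty(N,P)$ is in $\FPS$.
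\end{thm}

\begin{proof}
It suffices to approximate $\Gamma(G)$ within $O(2^{-M})$. By the modulus of continuity of $G$, a Fej\'er mean of degree $2^{\poly(M)}$ is uniformly within $2^{-M}$ of $G$. Riemann sums for its coefficients yield, in deterministic time $2^{\poly(M)}$, a cosine polynomial $G_M$ with dyadic coefficients and $\|G-G_M\|_\infty\leq2^{1-M}$. Take $T=1+\lceil2^M\lambda(G_M)\rceil=2^{\poly(M)}$. By Lemma \ref{lem:gamma}, $Q_T(G_M)/T$ is within $3\cdot2^{-M}$ of $\Gamma(G)$. The language
\begin{equation}\label{eq:language}
\{(0^M,r):\ r\text{ dyadic and }Q_{G_M}(u)\geq rT\text{ for some }u\in\{\pm1\}^T\}
\end{equation}
is in $\NEXP$. A binary search with $O(M)$ queries proves the first statement.

If $N$ is analytic, the Fourier coefficients of $G$ decay exponentially. We may then take for $G_M$ a rounded partial Fourier sum of degree $d=O(M)$, computed in polynomial space. A nondeterministic TM can guess $u$ symbol by symbol, storing only a counter, a running sum, and the last $d$ symbols. By Savitch's theorem \cite{sipser}, the language \eqref{eq:language} is in PSPACE.
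\end{proof}

The next theorem is our main result.

\begin{thm}\label{thm:main}
For every rational $\varepsilon\in(0,1/2]$ there is an admissible, infinitely differentiable, polynomial time computable p.s.d.\ $N_*$ with $\|N_*-1\|_\infty\leq2\varepsilon$ such that the following holds for every rational $P>0$.
\begin{enumerate}
\item The number $C_\infty(N_*,P)$ is complete for $\FPN$.
\item There is a $c>0$ such that, for every deterministic or nondeterministic TM that computes $C_\infty(N_*,P)$ and all sufficiently large $M$, every accepting run on $0^M$ has at least $2^{cM/\log M}$ steps.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The stored strings.} We number machines by their binary descriptions. For $s\geq1$, consider the following sequence of $2s$ questions. For $e=1,\dots,s$, question $e$ is:
\begin{quote}
Does nondeterministic TM number $e$, on input $0^s$, have an accepting run of at most $2^s$ steps whose output has a $0$ in position $e$?
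\end{quote}
Next put $t=\lfloor s^{1/3}\rfloor$. For all $1\leq e,k\leq t$ in turn, simulate deterministic oracle TM number $e$ on $0^k$ for $t$ steps, and ask each of its queries to $\sO$. This gives at most $s$ further questions. Pad the sequence with questions whose answer is no. Let $v(s)\in\{0,1\}^{2s}$ be the string of true answers, with $1$ for yes.

Each question is determined in time $\poly(s)$ by the preceding answers, and a positive answer can be verified in nondeterministic time $2^{O(s)}$. Following Krentel \cite{krentel}, let $\sV_s$ be the set of strings in $\{0,1\}^{2s}$ in which every $1$ correctly answers the question determined by the preceding bits. This set contains $v(s)$. At the first position where another member differs from $v(s)$, that member must have a $0$. Reading strings as integers, most significant bit first, we get $v(s)=\max\sV_s$.

\emph{The p.s.d.} Put $s_n=2^n$. Lemma \ref{lem:machine}(a) gives, in time $\poly(s_n)$, a reward system $S_n$ whose value is $v(s_n)$ plus a known integer. Its parameters satisfy $L_n\leq\poly(s_n)$ and $\omega_n,\varrho_n\leq2^{O(s_n)}$. We apply Lemma \ref{lem:tower} with $\kappa_n=ns_n$ and set
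\begin{equation}\label{eq:N}
N_*=\frac1{1+\varepsilon\widehat K}.
\end{equation}
Since $|\widehat K|\leq\|K\|\leq1$, this p.s.d.\ is admissible and $\|N_*-1\|_\infty\leq2\varepsilon$.

The lags of $\Delta_n$ are at most $d_n\leq2^{O(s_n)}2^{O(n^2)}=2^{O(s_n)}$. For $j\geq1$, the $j$th derivative of $\widehat{\Delta}_n$ is therefore bounded by
\begin{equation*}
(2\pi d_n)^j\|\Delta_n\|\leq2^{O(js_n)-ns_n}.
\end{equation*}
For fixed $j$ these bounds are summable in $n$. Hence $N_*$ is infinitely differentiable.

The levels with $s_n>M$ contribute at most $2^{-M}$ to $\widehat K(f)$. Each remaining $\Delta_n$ has at most $6^n\poly(s_n)=\poly(M)$ nonzero entries. These entries and their lags have $\poly(M)$ bits and can be listed in time $\poly(M)$. A term $\sin^2(\pi kf)$ can be evaluated in time polynomial in $M$ and $\log k$. Thus $\widehat K$ and $N_*$ are polynomial time computable.

\emph{Completeness.} Theorem \ref{thm:capacity} and Lemmas \ref{lem:g} and \ref{lem:tower} give
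\begin{equation}\label{eq:C}
C_\infty(N_*,P)=\frac P2\Big(1+\varepsilon\sum_{n\geq1}\mu_n\val(S_n)\Big).
\end{equation}
By \eqref{eq:tower}, $\log(1/\mu_n)=O(ns_n)$. There is thus an integer $c_0\geq1$ with the following property. If $M_n=c_0ns_n$, then $v(s_n)$ can be computed in time $\poly(s_n)$ from any approximation of \eqref{eq:C} within $2^{-M_n}$.

Let a function in $\FPN$ be computed by oracle TM number $e$ in polynomial time $t(k)$. On input $0^k$, take the least $n$ with $s_n\geq\max(e,k,t(k))^3$. Then $M_n$ is polynomial in $k$. One query for $M_n$ bits of the capacity yields $v(s_n)$, and with it the oracle answers needed to carry out the computation on $0^k$. Together with Theorem \ref{thm:upper}, this proves the first statement.

\emph{The time bound.} Let a nondeterministic TM $\mathcal A$ compute $C_\infty(N_*,P)$. Define a second machine as follows. On input $0^{s}$ with $s=s_n$, it guesses an $M$ with $M_n\leq M<M_{n+1}$ and runs $\mathcal A$ on $0^M$. If that run accepts, it recovers $v(s)$, outputs it, and accepts. All its accepting runs output $v(s)$. Let $e$ be its number, and let $s\geq e$.

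Suppose that this machine has an accepting run of at most $2^s$ steps. Then the answer to question $e$ is yes if and only if bit $e$ of $v(s)$ is $0$. This contradicts the definition of $v(s)$. Consequently, if $\mathcal A$ has an accepting run of length $\tau$ on $0^M$ with $M_n\leq M<M_{n+1}$, then $O(\tau)+\poly(s)>2^s$. For large $n$ this gives $\tau\geq2^{s/2}$. Finally, $M<M_{n+1}\leq4c_0ns$ and $n\leq\log_2M$, so $s\geq M/(4c_0\log_2M)$.
\end{proof}

The same p.s.d.\ is hard at finite bandwidth.

\begin{cor}\label{cor:band}
Let $N_*$ be as in Theorem \ref{thm:main}. Each of the following tasks, on input $0^M$, is hard for $\FPN$ and needs $2^{\Omega(M/\log M)}$ steps, even on a nondeterministic TM:
\begin{enumerate}
\item computing the Shannon limit $E_{\min}(N_*)$ within $2^{-M}$;
\item for fixed finite $B$ with $2B\in\N$, computing $C_B(N_*,4^{-M})$ within $8^{-M}$;
\item for fixed rational $P>0$, computing $C_{B}(N_*,P)$ at $B=4^M$ within $2^{-M}$.
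\end{enumerate}
In particular, the function $P\mapsto C_B(N_*,P)$ is not polynomial time computable on $[0,1]$.
\end{cor}

\begin{proof}
The function $G=1/N_*$ is smooth, so $\lambda(G)<\infty$. Let $\rho=P/(2B)\leq1$ and $T=\lceil\rho^{-1/2}\rceil$. Lemma \ref{lem:gamma} and \eqref{eq:sandwich} give
\begin{equation*}
0\leq\Gamma(G)-\frac{2C_B(N_*,P)}{P}\leq\big(\lambda(G)+2\|G\|_\infty^2\big)\sqrt\rho .
\end{equation*}
By this estimate and \eqref{eq:limit}, each task yields $\Gamma(G)$ within $O(2^{-M})$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{rem}
The nondeterministic bound also limits coding theorems. Take any sound proof system whose proofs can be checked in polynomial time. A proof of an achievable rate and a converse bound for $C_\infty(N_*,P)$, given as dyadic numbers at most $2^{-M}$ apart, must have length $2^{\Omega(M/\log M)}$. Otherwise a TM could guess the proof and check it.
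\end{rem}

\begin{rem}
Every function in $\#\mathrm P_1$ is computable in time $2^{\poly(M)}$. By Theorem \ref{thm:main}, $C_\infty(N_*,P)$ is not computable in that time unless every unary language in $\NEXP$ is decidable in deterministic exponential time.
\end{rem}

We now complete the answer to Question 2.

\begin{thm}\label{thm:analytic}
There is an admissible polynomial time computable p.s.d.\ $N_a$, whose reciprocal extends to an entire function, such that $C_\infty(N_a,P)$ is complete for $\FPS$ for every rational $P>0$.
\end{thm}

\begin{proof}
Encode triples $(e,k,t)$ by integers using the Cantor pairing function. Let $\mathcal U$ be the set of codes for which deterministic TM number $e$ accepts $0^k$ within $t$ tape cells. Let $v(s)$ consist of the first $s$ bits of the characteristic sequence of $\mathcal U$. This string is computable in space $\poly(s)$. Every unary PSPACE language reduces to $\mathcal U$ with polynomially large codes. The same is therefore true of the output length and the output bits of any function in $\FPS$.

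Put $s_n=2^{2^n}$ and apply Lemma \ref{lem:machine}(b) with $\sV=\{v(s_n)\}$. Then $L_n$, $\varrho_n$, and $\log\omega_n$ are $\poly(s_n)$. Since $\prod_{i\leq n}s_i\leq s_n^2$, there is an integer $c_1$ with $d_n\leq s_n^{c_1}$ for all $n$. Choose $\kappa_n=s_n^{c_1+1}$ and define $N_a$ by \eqref{eq:N} with $\varepsilon=1/2$. For complex $f$,
\begin{equation}\label{eq:entire}
|\widehat\Delta_n(f)|\leq2^{-\kappa_n}e^{2\pi d_n|\operatorname{Im}f|},
\end{equation}
so $\widehat K$ is entire. Polynomial time computability follows as in Theorem \ref{thm:main}.

We have $\log(1/\mu_n)=\poly(s_n)$, so $\poly(s_n)$ bits of the capacity yield $v(s_n)$ in polynomial time. For every $s\geq2$ there is an $n$ with $s\leq s_n\leq s^2$. This proves hardness, and Theorem \ref{thm:upper} gives membership.
\end{proof}

\begin{rem}
Integrals of analytic polynomial time computable functions are polynomial time computable \cite{mueller,ko}. The band-limited average-power capacity for $N_a$ is therefore polynomial time computable at every rational power for which the water covers the band. The difficulty in Theorem \ref{thm:analytic} does not come from integration.
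\end{rem}

\begin{thm}\label{thm:multipath}
The following promise problem is $\NEXP$-complete. The input is a finite list of rational gains $\gamma_i$ and integer delays $\tau_i\geq0$, and rationals $r$ and $\delta>0$, all in binary. The task is to decide whether the capacity of \eqref{eq:multipath}, at infinite bandwidth and peak power $1$, is at least $r$ or at most $r-\delta$.
\end{thm}

\begin{proof}
The length $T=1+\lceil\lambda(G)/\delta\rceil$ is at most exponential in the input length. By Lemma \ref{lem:gamma}, it suffices to guess $u\in\{\pm1\}^T$ and to accept if $Q_G(u)/(2T)\geq r-\delta/2$. So the problem is in $\NEXP$.

Given a word $y$, let $\sV=\{0,1\}$ if $y\in\sO$, and $\sV=\{0\}$ otherwise. Lemma \ref{lem:machine}(a) and Theorem \ref{thm:embed} with $K'=0$ give, in polynomial time, a coupling $K=K^S$ with $g(K)=(v_0+\max\sV)/L$. Put $\varepsilon=1/(2\omega^2L^9)$. Up to a common delay, $1+\varepsilon\widehat K$ is the frequency response of a channel \eqref{eq:multipath} with polynomially many paths. For this channel $G=1+2\varepsilon\widehat K+\varepsilon^2\widehat K^2$. By Lemmas \ref{lem:gamma} and \ref{lem:g}, its capacity differs from $\frac12+\varepsilon g(K)$ by at most $\varepsilon^2\|K\|^2/2\leq\varepsilon/(4L)$. The choice $r=\frac12+\varepsilon(v_0+\frac34)/L$ and $\delta=\varepsilon/(2L)$ completes the reduction.
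\end{proof}

Finally, Question 3 has a negative answer even when the capacity itself is easy.

\begin{thm}\label{thm:psd}
There is an admissible polynomial time computable p.s.d.\ $N_o$, whose reciprocal extends to an entire function, with the following property. For every rational $P>0$, the number $C_\infty(N_o,P)$ is polynomial time computable, but no capacity-achieving p.s.d.\ is computable.
\end{thm}

\begin{proof}
Run TM number $n$ on the empty input. Put $\beta_n=\frac12-2^{-t}$ if it halts at step $t\geq1$ with output $0$, and $\beta_n=\frac12+2^{-t}$ if it halts at step $t\geq1$ with output $1$. In all other cases put $\beta_n=\frac12$. Then $M$ bits of $\beta_n$ are computable in time $\poly(n,M)$.

Let $S_n$ have the classes $A_0$, $\{a,b\}$, $\{c\}$, $\{c'\}$, the parameters $\varrho=1$ and $\omega=3$, and the rewards $w(a,c,1)=\alpha_n=\frac12$ and $w(b,c,1)=\beta_n$. Its value is $\max(\alpha_n,\beta_n)$. All $L_n$ equal one constant $L$, so $d_n=(2L)^n$. Choose $\kappa_n=d_n^2$ and define $N_o=1/G$ by \eqref{eq:N} with $\varepsilon=1/2$. By \eqref{eq:entire}, $G$ is entire, and
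\begin{equation}\label{eq:kink}
\Gamma(G)=1+\varepsilon\sum_n\mu_n\max(\alpha_n,\beta_n).
\end{equation}
Up to an error of $2^{-M}$, only the levels with $\kappa_n\leq M$ matter. Hence $N_o$ and $\Gamma(G)$ are polynomial time computable.

Replace one $\alpha_n$ by $\frac12+h$, where $|h|\leq\frac12$. By Theorem \ref{thm:embed}, this replaces $G$ by the strictly positive function $G+h\phi_n$. Here $\phi_n$ is a cosine polynomial with rational coefficients that can be computed from $n$. Formula \eqref{eq:kink} remains valid. For a capacity-achieving p.s.d.\ $\Sigma$, \eqref{eq:support} gives
\begin{equation*}
h\int\phi_n\,d\Sigma\leq\varepsilon\mu_n\big(\max(\tfrac12+h,\beta_n)-\max(\tfrac12,\beta_n)\big).
\end{equation*}
Take small $h$ of both signs. It follows that $(\varepsilon\mu_n)^{-1}\int\phi_n\,d\Sigma$ equals $1$ if machine $n$ outputs $0$, and equals $0$ if it outputs $1$. If $\Sigma$ were computable, approximating this number within $1/4$ would give a decidable set that contains all machines with output $0$ and none with output $1$. These two sets of machines are recursively inseparable, which is a contradiction.
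\end{proof}

\section{Discussion}
\label{sec:discussion}

We have determined the worst-case complexity of the peak-limited infinite-bandwidth capacity for strictly positive, periodic, polynomial time computable noise p.s.d.s. It is $\FPN$ for smooth p.s.d.s and $\FPS$ for analytic ones. In the smooth case the complexity blowup is unconditional. It occurs arbitrarily close to white noise, and it extends to the Shannon limit and the capacity function of the band-limited channel with peak-limited samples.

The two power constraints differ in the spectra that they allow. Under the average power constraint every nonnegative spectrum of the right mass is available, and only an integral remains to be computed. Under the peak constraint, the set of available spectra is rich enough that maximizing a linear function over it performs arbitrary nondeterministic computations.

Our lower bounds use a vanishing signal-to-noise ratio per degree of freedom. The complexity of the single number $C_B(N,P)$, with a finite $B$ and $P$ both fixed, remains open. The blowup for the average power constraint in \cite{bgsp2} also remains conditional.

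\appendices

\section{Proof of Theorem \ref{thm:embed}}
\label{app:embed}

We write the letters of a path into the positions of the sign changes of a binary sequence. The positions are chosen so that a distance identifies a pair of letters. Sets with distinct sums were used in a similar way for circulant graphs in \cite{codenotti}.

Identify $A$ with $\{1,\dots,|A|\}$ and put
\begin{equation*}
o(a)=a+4|A|^2a^2+16|A|^4a^3,\qquad U=21|A|^7,\qquad R=8U .
\end{equation*}
Then $0<o(a)\leq U$ and $L=mR$. A sum of three offsets $o(\cdot)$, read in base $4|A|^2$, determines the first three power sums of the letters. By Newton's identities it determines the three letters as a multiset. This has two consequences.
\begin{enumerate}
\item[(O1)] If $a\neq b$ and $jR+o(b)-o(a)=j'R+o(b')-o(a')$, then $(a,b,j)=(a',b',j')$.
\item[(O2)] If $o(b)+o(b')-o(a)-o(a')$ is a difference of two offsets, then $\{b,b'\}$ and $\{a,a'\}$ have a common letter.
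\end{enumerate}
For (O1), note that $R>2U$ forces $j=j'$, and then $\{b,a'\}=\{a,b'\}$ as multisets. For (O2), the hypothesis gives $\{b,b',a''\}=\{a,a',b''\}$ for some letters $a'',b''$, and only one of $b,b'$ can be matched with $b''$.

For $j=1,2,3$ let
\begin{equation*}
\sL_j=\{jR+o(b)-o(a):\ a\in A_c,\ b\in A_{c+j}\text{ for some }c\}\subseteq[jR-U,\,jR+U].
\end{equation*}
Let $x\in\{\pm1\}^\Z$ be periodic and put $y_t=(x_t-x_{t-1})/2$. A position $t$ with $y_t\neq0$ is a \emph{wall}. The signs $y_t$ of consecutive walls alternate. A wall $t$ is \emph{good} if, for $j=1,2,3$, the $j$th wall after $t$ lies in $t+\sL_j$. Otherwise it is \emph{bad}. Let $\delta(x)$ be the frequency of the positions that are bad walls.

An \emph{encoding} of a periodic path $p$ is a sequence whose walls are the points $iR+o(p_i)$, $i\in\Z$. It is periodic, and all its walls are good.

Let $D_k$ be the coupling with a single entry $1$ at lag $k$, and let $D_0=0$. For $\ell\geq1$ put $Y_\ell=\frac12D_{\ell-1}-D_\ell+\frac12D_{\ell+1}$. Writing a bar for the mean over $t$, we have $\overline{x_tx_{t+k}}=1-2d_x(k)$. Therefore
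\begin{equation*}
\langle D_1,x\rangle=\overline{y_t^2},\qquad\langle Y_\ell,x\rangle=\overline{y_ty_{t+\ell}},\qquad\|Y_\ell\|=2\ell .
\end{equation*}
The first lemma shows that a coupling can penalize bad walls.

\begin{lem}\label{lem:penalty}
Let $r=7U$ and
\begin{equation*}
\Psi_0=rD_1-D_r,\qquad\Psi_1=\sum_{j=1}^3\Big(D_1-(-1)^j\sum_{\ell\in\sL_j}Y_\ell\Big),\qquad\Psi=2R^2\Psi_0+\Psi_1 .
\end{equation*}
Then $\langle\Psi,x\rangle\geq\delta(x)$ for every periodic $x$, and $\langle\Psi,x\rangle=0$ for every encoding. The lags of $\Psi$ are at most $4R$, and $\|\Psi\|\leq5R^3$.
\end{lem}

\begin{proof}
Call a wall \emph{short} if the next wall is at distance less than $r$, and let $\delta_0$ be the frequency of short walls. Let $n_t$ be the number of walls in $(t,t+r]$. Then $\langle\Psi_0,x\rangle$ is the mean of $n_t-(n_t\bmod2)$. This quantity is nonnegative, and it is at least $2$ if $t+1$ is a short wall. Hence $\langle\Psi_0,x\rangle\geq2\delta_0$.

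Next, $\langle\Psi_1,x\rangle$ is the mean of
\begin{equation*}
\psi_t=\sum_{j=1}^3\Big(y_t^2-(-1)^j\sum_{\ell\in\sL_j}y_ty_{t+\ell}\Big).
\end{equation*}
If $t$ is not a wall, then $\psi_t=0$. If it is a wall, then $\psi_t\geq3-3(2U+1)\geq1-R$.

Suppose that $t$ is a wall and $[t,t+4R)$ contains no short wall. Since $2U<r$, each set $t+\sL_j$ contains at most one wall. Each of the three summands of $\psi_t$ then lies in $\{0,1,2\}$. If $\psi_t=0$, each of the three sets contains a wall. Together with $t$, these walls have successive distances at most $R+2U<2r$, so there is no further wall between them. Thus $\psi_t=0$ implies that $t$ is good.

It follows that, for all $t$,
\begin{equation*}
\psi_t\geq\mathbf 1\{t\text{ is a bad wall}\}-R\cdot\mathbf 1\{[t,t+4R)\text{ contains a short wall}\}.
\end{equation*}
Averaging gives $\langle\Psi_1,x\rangle\geq\delta(x)-4R^2\delta_0$, and so $\langle\Psi,x\rangle\geq\delta(x)$.

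In an encoding, walls are at least $R-U=r$ apart, so $n_t\leq1$. For a wall $t$, the set $t+\sL_j$ contains exactly one wall, and its sign is $(-1)^jy_t$. Hence both $\Psi_0$ and $\Psi_1$ vanish on encodings. Finally, $\|\Psi_0\|=2r\leq2R$ and $\|\Psi_1\|\leq3+3(2U+1)\cdot8R\leq R^3$.
\end{proof}

The second lemma shows that a stretch of good walls spells a path, possibly backwards.

\begin{lem}\label{lem:rigid}
Let $t_1<\dots<t_\nu$ be consecutive walls, of which the first $\nu-1$ are good. There is a path $p_1,\dots,p_\nu$ such that $\{t_1,\dots,t_\nu\}$ or $\{-t_1,\dots,-t_\nu\}$ is a translate of $\{iR+o(p_i):1\leq i\leq\nu\}$.
\end{lem}

\begin{proof}
The case $\nu=1$ is trivial. For $i<\nu$ write $t_{i+1}-t_i=R+o(b_i)-o(a_i)$, where the class of $b_i$ follows that of $a_i$. For $i\leq\nu-2$ we have $t_{i+2}-t_i\in\sL_2$. By (O2), either $b_i=a_{i+1}$ or $a_i=b_{i+1}$. We call $i$ \emph{forward} in the first case and \emph{backward} in the second. The two cases exclude each other because $m\geq4$.

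Suppose that $i$ and $i+1$ have different types, and let $a_i\in A_c$. If $i$ is forward, then
\begin{equation*}
t_{i+3}-t_i=3R+o(b_{i+1})+o(b_{i+2})-o(a_i)-o(a_{i+2}),
\end{equation*}
and the four letters have the classes $c+2$, $c+1$, $c$, $c$. If $i$ is backward, then
\begin{equation*}
t_{i+3}-t_i=3R+o(b_i)+o(b_{i+2})-o(a_{i+1})-o(a_{i+2}),
\end{equation*}
and the classes are $c+1$, $c+1$, $c-1$, $c$. In both cases, (O2) contradicts $t_{i+3}-t_i\in\sL_3$.

So all indices have the same type. If they are forward, take $p=(a_1,b_1,\dots,b_{\nu-1})$. If they are backward, reflecting the walls reverses the order of the gaps and makes all indices forward.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embed}]
Define
\begin{align*}
V&=\sum_{a,b,j}(-1)^jw(a,b,j)\,Y_{jR+o(b)-o(a)},\qquad K^S=V-3L\omega\Psi,\\
\Phi^SK'&=\sum_{k\geq1}K'_k\big(Y_{kL+o(+)-o(-)}+Y_{kL+o(-)-o(+)}\big).
\end{align*}
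Properties 1) and 2) can be read off from these formulas. Let $\|K'\|\leq1$, and collect terms to write $V+\Phi^SK'=\sum_\ell c_\ell Y_\ell$. Then
\begin{equation}\label{eq:moment}
\sum_\ell\ell|c_\ell|\leq2R(\omega-1)+2L\leq2L\omega .
\end{equation}
Since $R\leq L/4$, we obtain $\|K^S+\Phi^SK'\|\leq4L\omega+15L\omega R^3\leq\omega L^4$.

Put $v=\val(S)+g(K')$, so that $0\leq v\leq\omega$. Consider walls as in Lemma \ref{lem:rigid}, and let $\sigma$ be the word formed by the letters of $p$ in $A_0$. The walls that belong to $p_i$ and $p_{i+j}$ are at distance $jR+o(p_{i+j})-o(p_i)$. The product of their signs is $(-1)^j$. By (O1), and because $m$ is even,
\begin{equation}\label{eq:pairs}
\sum_{1\leq i<i'\leq\nu}c_{t_{i'}-t_i}\,y_{t_i}y_{t_{i'}}=w[p]+K'[\sigma].
\end{equation}

\emph{Lower bound.} Take a periodic path with mean reward per frame close to $\val(S)$. Replace its letters in $A_0$ by a periodic sequence $\sigma$ with $\langle K',\sigma\rangle$ close to $g(K')$. The path remains periodic and its reward does not change. Its encoding $x$ has $\langle\Psi,x\rangle=0$ and one frame per $L$ positions. By \eqref{eq:pairs} for $\nu\to\infty$, the number $\langle K^S+\Phi^SK',x\rangle$ is close to $v/L$. Hence $g(K^S+\Phi^SK')\geq v/L$.

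\emph{Upper bound.} Let $x$ be any periodic sequence. If $x$ is constant, it has value $0\leq v/L$. Otherwise let $T$ be a multiple of its period. Split the walls in $[1,T]$ into groups by cutting after every bad wall. There are at most $\delta(x)T+1$ groups, and Lemma \ref{lem:rigid} applies to each.

Consider a group $t_1<\dots<t_\nu$. Its path can be extended to length $m\lceil\nu/m\rceil$ and repeated periodically. Since rewards are nonnegative, $w[p]\leq\lceil\nu/m\rceil\val(S)$. Lemma \ref{lem:g} gives $K'[\sigma]\leq\lceil\nu/m\rceil g(K')+1$. From $t_\nu-t_1\geq(\nu-1)R-U$ we get $\lceil\nu/m\rceil\leq(t_\nu-t_1)/L+2$. By \eqref{eq:pairs}, the pairs inside the group contribute at most
\begin{equation*}
\frac{v}{L}(t_\nu-t_1)+2\omega+1 .
\end{equation*}
For each $\ell$, at most $\ell$ pairs $(t,t+\ell)$ start in the group and end after $t_\nu$. By \eqref{eq:moment}, all such pairs together contribute at most $2L\omega$.

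The spans of the groups sum to at most $T$, and $2\omega+1\leq L\omega$. Therefore
\begin{equation*}
T\langle V+\Phi^SK',x\rangle=\sum_{t=1}^T\sum_\ell c_\ell\,y_ty_{t+\ell}\leq\frac{vT}{L}+3L\omega\big(\delta(x)T+1\big).
\end{equation*}
Divide by $T$ and let $T\to\infty$. Lemma \ref{lem:penalty} then gives $\langle K^S+\Phi^SK',x\rangle\leq v/L$.
\end{proof}

\section{Proof of Lemma \ref{lem:machine}}
\label{app:machine}

\emph{Step 1: local checks.} We find powers of two $H$ and $W$ and a Boolean circuit $\chi$ of size $\poly(s)$ with the following property. We have $v\in\sV$ if and only if there are strings $\theta_0,\dots,\theta_{H-1}$ of a fixed length $\poly(s)$ such that
\begin{equation}\label{eq:local}
\chi(c,v,\theta_c,\theta_{c+1},\theta_{c+W})=1\qquad\text{for }0\leq c<H .
\end{equation}
Here $\chi$ ignores every string whose index is at least $H$.

In case (b), let $W=1$, and let $H=2^{\poly(s)}$ exceed the running time. The string $\theta_c$ is the configuration at time $c$, with halting configurations repeated. The circuit checks the initial configuration if $c=0$, one transition if $c<H-1$, and acceptance if $c=H-1$.

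In case (a), pass to a one-tape machine that accepts at the left end of its tape and then idles. Its Cook--Levin tableau \cite{sipser} fits into $W+1$ rows and $W+2$ columns, where $W=2^{O(s)}$. Let $H=W^2$. For $0\leq i,j<W$, the string $\theta_{iW+j}$ is the $2\times3$ window with upper left corner $(i,j)$. The circuit checks that the window is legal. It checks agreement with the window to the right if $j<W-1$, and with the window below if $i<W-1$. On the boundary it checks the end markers, the initial configuration for $(y,v)$, and acceptance.

\emph{Step 2: an exact mean value.} Let $z=(c,v,\theta)$ range over the bit strings of the appropriate length, with $c\in\Z/H\Z$. Call $(z,z',z'')$ \emph{valid} if $c'=c+1$, $v'=v$, and $\chi(c,v,\theta,\theta',\theta'')=1$. Put $\Theta=2^{b+1}H$. Let $F(z,z',z'')$ be $\Theta+v$ for valid triples and $0$ otherwise. We claim that the largest mean of $F(z_i,z_{i+1},z_{i+W})$ over periodic sequences $(z_i)$ is $\Theta+\max\sV$.

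This mean is attained by repeating a solution of \eqref{eq:local} for $v=\max\sV$. Conversely, consider a maximal run of indices $i$ at which the triple is valid. The number $v$ is constant on the run. If the run is infinite or has length at least $2H$, it contains a full cycle $c=0,\dots,H-1$. Then $v\in\sV$, and each of its terms is at most $\Theta+\max\sV$. If it has length $\ell<2H$, then the run and the following invalid index together contribute at most $\ell\Theta+2H\cdot2^b=(\ell+1)\Theta$. This proves the claim.

\emph{Step 3: pair rewards.} Take a circuit of size $\poly(s)$ for $F$, with $n_g$ gates of fan-in two and $\log_2(2\Theta)$ output gates. Besides $A_0$, the reward system has the following classes:
\begin{itemize}
\item one class of two letters for each bit of $z$;
\item one class of four letters for each gate, recording the two input values of that gate;
\item one or two final classes with a single letter, so that $m$ is even.
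\end{itemize}
Frame $i$ of a path then specifies a string $z_i$ and a proposed evaluation of the circuit on $(z_i,z_{i+1},z_{i+W})$.

Each of the $2n_g$ gate inputs in frame $i$ gives a test, which compares the recorded value with its source. The source is either another gate in frame $i$ or a bit in one of the frames $i$, $i+1$, $i+W$. A test thus involves two letters of different classes at a fixed distance less than $m(W+1)$. We give the reward $2\Theta$ to each pair of letters that passes it. In addition, if the letter of the output gate for bit $l$ indicates the output $1$, then this letter and the last letter of the frame earn $2^l$. Rewards assigned to the same pair are added.

If all tests of frame $i$ are passed, these rewards sum to $4n_g\Theta+F(z_i,z_{i+1},z_{i+W})$. If some test fails, they sum to less than $4n_g\Theta$, because the output rewards total less than $2\Theta$. For every periodic sequence $(z_i)$, the gate letters can be chosen periodically so that all tests are passed. By Step 2,
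\begin{equation*}
\val(S)=(4n_g+1)\Theta+\max\sV .
\end{equation*}
The system has $\poly(s)$ letters and listed rewards, and we may take $\varrho=m(W+1)$ and $\omega\leq\poly(s)\,W\Theta$. These satisfy the stated bounds. \hfill$\square$

\end{document}
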